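# The Conservatism of Polynomial Certificates for the Matrix Cube Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an uncertainty cube must be shrunk before a matrix inequality that holds on it has a sum-of-squares certificate of limited degree. For $n\times n$ matrices and any number of parameters, certificates of a fixed degree lose a factor of at most $n^{1/4+\epsilon}$, whereas the Ben-Tal–Nemirovski test can lose order $n^{1/2}$. The exponent $1/4$ is optimal. For $m$ parameters and matrices of any size, the worst-case loss at degree $2k$ is $(m/k)^{1/2-o(1)}$.

## 1 Introduction

The matrix cube problem is the following.

**Problem 1.** Given symmetric $H_0,\dots,H_m\in\mathbb R^{n\times n}$, let $G(\delta)=H_0+\sum_i\delta_iH_i$. Decide whether $G(\delta)\succeq0$ for all $\delta\in\Delta=[-1,1]^m$.

It arises whenever the data of a semidefinite program are known only up to intervals. For instance, a system $\dot x=A(\delta)x$ with $A$ affine is quadratically stable when $-I-A(\delta)^TP-PA(\delta)\succeq0$ on $\Delta$ for some $P\succ0$. The problem is NP-hard [2], so sufficient conditions are used. The standard one is due to Ben-Tal and Nemirovski [3]. Helton, Klep, McCullough and Schweighofer [4] showed that its analysis is sharp.

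**Theorem 1** ([3, 4]). *If there are $X_i\succeq\pm H_i$ with $\sum_iX_i\preceq H_0$, then $G\succeq0$ on $\Delta$. Conversely, if $G\succeq0$ on $\Delta$, then $G(\delta/\vartheta(n))$ passes this test, where $\vartheta(n)\sim\sqrt{\pi n}/2$. No smaller factor works for all $m$.*

Chen and Lall [1] proposed searching for identities

$$G(\delta)=P(\delta)^TP(\delta)+\sum_i(1-\delta_i^2)S_i(\delta),\tag{1}$$

where $P$ is a polynomial matrix and the $S_i$ are symmetric polynomial matrices. We call (1) a *certificate of degree $2k$* if $\deg P\le k$ and $\deg S_i\le2k-2$. For fixed $k$, finding one is a semidefinite program of polynomial size.

They proved that degree $2m$ always suffices, and that degree 2 is at least as strong as Theorem 1. In their experiments degree 2 was much stronger. This leaves open what a given degree guarantees.

Let $\gamma_k(m,n)$ be the infimum of those $\gamma\ge1$ for which $G(\delta/\gamma)$ has a certificate of degree $2k$ whenever $G\succeq0$ on $\Delta$. We find its growth exponent in each of $n$ and $m$. For every $\epsilon>0$ there is a fixed $k$ such that, for large $n$,

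$$n^{1/4-o(1)}\le\sup_m\gamma_k(m,n)\le n^{1/4+\epsilon}$$

(Theorems 2 and 9). Uniformly in $k$, as $m/k\to\infty$,

$$\sup_n\gamma_k(m,n)=(m/k)^{1/2-o(1)}$$

(Theorem 10).

The closest earlier bounds are those of Slot and Laurent [5], who use polynomial kernels to analyze matrix sums of squares on the Boolean cube. The upper bound in Theorem 10 is an instance of their method. For the related problem of maximizing a cubic form, the polynomial-time guarantees of [6, 7] are $O(\sqrt{n/\log n})$. Hopkins and Tiegel [8] obtain polynomial gains for $2\to q$ norms. We know of no earlier polynomial-size test for Problem 1 with factor $n^{1/2-c}$ for some $c>0$.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm, $\|X\|$ for the operator norm and $\|X\|_p$ for the Schatten norms, so $\|X\|_2$ is the Frobenius norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

Division by the $1-\delta_i^2$ shows that (1) exists exactly when $G=P^TP$ on $\{\pm1\}^m$ with $\deg P\le k$. Polynomials in $\delta$ are therefore treated as functions on the vertices, and SOS means a sum of squares of such functions.

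A *pseudo-expectation of order $k$* is a linear functional $\tilde E$ on functions of degree at most $2k$, with $\tilde E1=1$ and $\tilde Eg^2\ge0$ whenever $\deg g\le k$. It satisfies the Cauchy–Schwarz inequality. By duality, $F$ is SOS of degree $2k$ if and only if $\tilde EF\ge0$ for every such $\tilde E$. By Lagrange's identity, $\|X\|_2^2I-X^TX$ is a matrix SOS in the entries of $X$.

If $x_1\ge\dots\ge x_d\ge x_{d+1}=0$ and $0<\tau<1$, summation by parts and Hölder's inequality give

$$\sum_j(x_j-x_{j+1})j^\tau\le\sum_jx_jj^{\tau-1}\le(1+\log d)^{1-\tau}\Big(\sum_jx_j^{1/\tau}\Big)^\tau.\tag{2}$$

As in [10], this lets us replace positive matrices by projections, and vectors by signed indicators, at a logarithmic cost.

## 3 Certificates of fixed degree

**Theorem 2.** *For every $\epsilon>0$ there are $k$ and $n_0$ such that $\gamma_k(m,n)\le n^{1/4+\epsilon}$ for all $m$ and all $n\ge n_0$.*

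Put $H=H(\delta)=\sum_{i\ge1}\delta_iH_i$. If $G\succeq0$ on $\Delta$, then $-H_0\preceq H\preceq H_0$. Factoring out $H_0^{1/2}$ on both sides, we may assume

$$H_0=I,\qquad\|H(\delta)\|\le1\quad(\delta\in\Delta).\tag{3}$$

We will bound the second pseudo-moment matrix of $b=Hy$ in Frobenius norm. Passing to its trace costs $\sqrt n$, and this is the only polynomial loss. The use of this norm under polynomial reweightings comes from Barak, Kothari and Steurer [11].

### 3.1 Tensor powers

For a real trilinear form $T$, let $\|T\|$ be its maximum on triples of unit vectors. The Kronecker power $T^{\otimes r}$ is again trilinear.

**Lemma 3.** *If $\|T(u,\cdot,\cdot)\|_2\le F|u|$ for all $u$, then $\|T^{\otimes r}\|\le(CF\|T\|)^{r/2}$ for all $r$.*

Up to the constant, this is the weak multiplicativity theorem of [9]. We include a proof of the real version that we need. It rests on the next lemma, which combines conditioning in the style of Brandão and Harrow [12] with the substate idea of [13].

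**Lemma 4.** *For each $d$ there is $c_d>0$ such that the following holds for large $r$. For every unit vector $v\in(\mathbb R^d)^{\otimes r}$ there is a set $L$ of $\ell$ factors, $c_dr\le\ell\le r/2$, such that $v$, read as a matrix with rows indexed by the factors in $L$, satisfies*

$$v=v_0+v_1+\dots+v_J,\quad J\le2^\ell,\quad\|v_0\|_2\le\tfrac12,\quad v_\mu v_\mu^T\preceq C_1^\ell\sigma_\mu\ \ (\mu\ge1).$$

*Here $C_1=4e^8$, and each $\sigma_\mu$ is a Kronecker product of $\ell$ real positive definite matrices of trace one.*

*Proof.* Regard $v$ as a quantum state on $r$ sites $\mathbb C^d$. Fix a one-site measurement whose $q$ effects span the Hermitian matrices, and let $X_a$ be its outcome at site $a$. For any state $\omega$ of a site $a$ and another system $Z$, the mutual informations satisfy

$$I(a:Z)\le C_d\,I(X_a:Z)^{1/4},\tag{4}$$

with $C_d$ independent of $Z$. Indeed, the measurement has a linear left inverse, so Pinsker's inequality gives $\|\omega-\omega_a\otimes\omega_Z\|_1=O_d(I(X_a:Z)^{1/2})$. By the Alicki–Fannes inequality [14], states at trace distance $\eta$ have conditional entropies $S(a|Z)$ within $O_d(\sqrt\eta)$. This proves (4).

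Order the sites at random, and average all information quantities over the order. The entropies $h_j=S(X_{j+1}|X_{\le j})$ are nonincreasing and lie in $[0,\log q]$. Let $B$ be a large integer depending only on $d$. Among the numbers $j=B^{2s}\lfloor r/B^{2B+1}\rfloor$, $0\le s<B$, there is one with $h_j-h_{B^2j}\le(\log q)/B$. Put $\ell=Bj$. Let $L$ be the last $\ell$ sites and $Z$ the last $\ell-1$.

By the chain rule,

$$\sum_{j\le i<B^2j}I(X_{i+1}:Z|X_{\le i})\le\ell\log d,$$

so some term is at most $2(\log d)/B$. For that $i$,

$$I(X_{i+1}:Z|X_{\le j})\le(h_j-h_i)+I(X_{i+1}:Z|X_{\le i})\le\frac{\log q+2\log d}B.$$

By exchangeability, (4) and Jensen's inequality, $I(a:L\setminus a\,|X_{\le j})\le1$ for every position $a\in L$, once $B$ is large.

Let $\mu$ range over the at most $q^j\le2^\ell$ values of $X_{\le j}$. Write $p_\mu$ for their probabilities, $\omega_\mu$ for the conditional state on $L$, and $\pi_\mu$ for the product of its one-site marginals. The relative entropy $D(\omega_\mu\|\pi_\mu)$ is at most $\sum_{a\in L}I(a:L\setminus a)_{\omega_\mu}$. We may therefore fix an order for which $\sum_\mu p_\mu D(\omega_\mu\|\pi_\mu)\le\ell$.

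Let $E_\mu$ be the positive part of $\omega_\mu-e^{8\ell}\pi_\mu$. Suppose its support has probability $p$ under $\omega_\mu$. Then it has probability at most $e^{-8\ell}p$ under $\pi_\mu$, and data processing gives $D(\omega_\mu\|\pi_\mu)\ge8\ell p-1$. Since $\operatorname{tr}E_\mu\le p$, the matrix $E=\sum p_\mu E_\mu$ has trace at most $1/4$.

Each one-site factor $\pi$ of $\pi_\mu$ satisfies $\pi\preceq4\sigma$, where $\sigma=(\operatorname{Re}\pi+I/d)/2$. Let $\sigma_\mu$ be the product of these matrices $\sigma$. Put $B_0=\operatorname{Re}E$ and $B_\mu=C_1^\ell\sigma_\mu$. Since $vv^T=\sum p_\mu\omega_\mu$ is real,

$$vv^T\preceq\Sigma:=\sum_{\mu\ge0}B_\mu.$$

The matrices $v_\mu=B_\mu\Sigma^{-1}v$ sum to $v$, and $v_\mu v_\mu^T\preceq B_\mu\Sigma^{-1}B_\mu\preceq B_\mu$. ∎

**Proof of Lemma 3.** Assume $T\ne0$. The sequence $a_r=\|T^{\otimes r}\|\le F^r$ is supermultiplicative, so $\lambda=\lim a_r^{1/r}=\sup a_r^{1/r}$ exists. Let $u,v,w$ attain $a_r$, and decompose $v$ by Lemma 4. The term $v_0$ contributes at most $a_r/2$. Reading $u$ and $w$ as matrices too, we find $\mu\geq1$ with

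$$2^{-\ell-1}a_r\le\langle T^{\otimes\ell},(u\otimes v_\mu\otimes w)T^{\otimes(r-\ell)}\rangle.$$

Put $\alpha=(uu^T)^{1/2}$, $\beta=\sigma_\mu^{1/2}$ and $\zeta=(ww^T)^{1/2}$. All three have Frobenius norm one. Factor $u=\alpha^{1/2}u'$, $v_\mu=\beta^{1/2}v'$ and $w=\zeta^{1/2}w'$, where

$$\|u'^Tu'\|_2=\|w'^Tw'\|_2=1,\qquad\|v'^Tv'\|_2\le C_1^\ell.$$

The squared norm of $(u'\otimes v'\otimes w')T^{\otimes(r-\ell)}$ is the value of $T^{\otimes2(r-\ell)}$ at these three Gram matrices. So Cauchy–Schwarz, used as in reflection positivity arguments [15], gives

$$4^{-\ell-1}a_r^2\le\langle T^{\otimes\ell},(\alpha\otimes\beta\otimes\zeta)T^{\otimes\ell}\rangle\;C_1^\ell\lambda^{2r-2\ell}.$$

The inner product is at most

$$|(\alpha\otimes I\otimes I)T^{\otimes\ell}|\;|(I\otimes\beta\otimes\zeta)T^{\otimes\ell}|\le F^\ell\|T\|^\ell.$$

For the second factor, note that $\beta$ has an orthonormal eigenbasis of product vectors $y$, and each matrix $T^{\otimes\ell}(\cdot,y,\cdot)$ has norm at most $\|T\|^\ell$. Hence

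$$\big(\lambda^2/(4C_1F\|T\|)\big)^\ell\le4(\lambda^r/a_r)^2=e^{o(r)}.$$

Since $\ell\ge c_dr$, we conclude that $\lambda^2\le4C_1F\|T\|$. ∎

### 3.2 Weights for the cube

The next lemma is our only use of the norm bound in (3). It is the reason that Theorem 2 does not depend on $m$.

**Lemma 5.** *For every symmetric $\beta$ with $\|\beta\|_2=1$ there is a positive probability vector $w$ such that $T_i=\beta H_i/\sqrt{w_i}$ satisfy*

$$[\langle T_i,T_{i'}\rangle]_{i,i'}\preceq6I_m,\qquad\sum_iT_i^TT_i\preceq6I_n.$$

*Proof.* The matrix $Q=[\langle\beta H_i,\beta H_{i'}\rangle]\succeq0$ has $\delta^TQ\delta\le1$ on $\Delta$. The dual form of Nesterov's theorem [16] says that any such $Q$ satisfies $Q\preceq\frac\pi2\operatorname{diag}(w')$ for some probability vector $w'$.

Next let $\sigma\succeq0$ have trace one, and let $\xi,\xi'$ be independent standard Gaussian vectors. Every matrix $X$ satisfies $\mathbb E|\xi^TX\xi'|\ge\frac2\pi\|X\|_2$, by the singular value decomposition and Jensen's inequality. Also, (3) gives $\sum_i|x^TH_iy|\le|x||y|$. Taking $x=\beta\xi$ and $y=\sigma^{1/2}\xi'$, we get

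$$\inf_w\sum_i\frac{\operatorname{tr}(\sigma H_i\beta^2H_i)}{w_i}=\Big(\sum_i\|\beta H_i\sigma^{1/2}\|_2\Big)^2\le\frac{\pi^2}4<3.$$

The sum is convex in $w$ and linear in $\sigma$. The minimax theorem yields a positive probability vector $w''$ with $\sum_iH_i\beta^2H_i/w_i''\preceq3I$. Take $w=(w'+w'')/2$. ∎

### 3.3 Two inequalities for pseudo-moments

Consider a sequence of instances, each consisting of a pencil satisfying (3), a unit vector $u\in\mathbb R^n$ and a pseudo-expectation $\tilde E$. Assume that $n$ and the order of $\tilde E$ both tend to infinity. Every polynomial below has degree bounded along the sequence, so all expressions are eventually defined. We write $x\lesssim y$ for $x\le n^{o(1)}y$.

Let $y=H^iu$ for a fixed power $i\ge0$, and let $b=Hy$.

Let $\mathcal H_D$ be the space of polynomials of degree at most $D$ in the entries of $H$, with inner product $\tilde E[gh]$, modulo null vectors. Its dimension is at most $(n^2+1)^D$. Define symmetric operators $L_1,\dots,L_n$ on $\mathcal H_D$, and a positive map $\Phi_D$, by

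$$\langle h,L_jg\rangle=\tilde E[hb_jg],\qquad\Phi_D(X)=\sum_jL_jXL_j.$$

For subspaces $\mathcal B,\mathcal C\subset\mathcal H_D$ with orthogonal projections $\Pi_{\mathcal B},\Pi_{\mathcal C}$, put $W(\mathcal B,\mathcal C)=\sum_j\|\Pi_{\mathcal C}L_j\Pi_{\mathcal B}\|_2^2$. With $g$ ranging over unit vectors of $\mathcal H_D$, define

$$\mu_D(x)=\max_g\tilde E[g^2|x|^2],\qquad f_D=\max_g\|\tilde E[g^2bb^T]\|_2,$$

$$\phi_D(\tau)=\max_{\mathcal B,\mathcal C\neq0}\frac{W(\mathcal B,\mathcal C)}{(\dim\mathcal B)^\tau(\dim\mathcal C)^{1-\tau}}\qquad(0<\tau<1).$$

For $X,Y\succeq0$, expand both in nested spectral projections in $\operatorname{tr}(Y\Phi_D(X))$ and apply (2). By Schatten duality this gives

$$\|\Phi_D(X)\|_{1/\tau}\lesssim\phi_D(\tau)\|X\|_{1/\tau}\qquad(X\succeq0).\tag{5}$$

**Lemma 6.** *For every $D$ there is $D'$ with $f_D^2\lesssim\mu_D(y)\,\phi_{D'}(\frac12)$.*

*Proof.* Choose a unit $g\in\mathcal H_D$ and a symmetric $\beta$ with $\|\beta\|_2=1$ such that $f_D=\tilde E[g^2b^T\beta b]$. By Lemma 5, $\beta H=\sum_iz_iT_i$ with $z_i=\sqrt{w_i}\delta_i$.

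Let $T^{(j)}$ be the $m\times n$ matrix whose $(i,h)$ entry is $(T_i)_{jh}$. Replace $z$ by its orthogonal projection onto the span of the columns of all the $T^{(j)}$. The formula for $\beta H$ still holds, $1-|z|^2$ is SOS, and each $z_i$ is now linear in the entries of $H$.

For large $D'$, define maps into $\mathcal H_{D'}$ by $Ue_i=gz_i$ and $Ve_h=gy_h$. Then $\|U\|_2\le1$ and $\|V\|_2^2\le\mu_D(y)$. Factor $U=U_1U_2$ with $U_2=(U^TU)^{1/4}$ and $\|U_1\|_4^2=\|U\|_2$. Factor $V=V_1V_2$ in the same way. Then

$$f_D=\sum_j\langle T^{(j)},U^TL_jV\rangle=\sum_j\langle U_2T^{(j)}V_2,\,U_1^TL_jV_1\rangle.$$

Lemma 5 says that $\sum_jT^{(j)}T^{(j)T}\preceq6I$ and $\sum_jT^{(j)T}T^{(j)}\preceq6I$. Therefore

$$\sum_j\|U_2T^{(j)}V_2\|_2^2=\sum_j\langle U_2^2T^{(j)},T^{(j)}V_2^2\rangle\le6\|U\|_2\|V\|_2.$$

By (5),

$$\sum_j\|U_1^TL_jV_1\|_2^2=\operatorname{tr}\big(U_1U_1^T\Phi_{D'}(V_1V_1^T)\big)\lesssim\phi_{D'}(\tfrac12)\|U\|_2\|V\|_2.$$

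Cauchy–Schwarz finishes the proof. ∎

The main step bounds $\phi$ in terms of $f$.

**Lemma 7.** *Let $0<\theta<\frac12$ and $\tau=\frac12+\frac\theta{2+\theta}$. For every $D$ and $\eta>0$ there is $D'$ with*

$$\phi_D(\tau)^{2+\theta}\lesssim n^\eta f_D^{\,\theta}\,\phi_{D'}(\tfrac12)\,\phi_{D'}(\tfrac12+\theta).$$

*Proof.* We build an auxiliary pencil from the $L_j$, and estimate its powers from above and below.

*Step 1: the pencil.* Let $\mathcal B_0,\mathcal C_0$ attain $\phi_D(\tau)$. We may assume $W_0=W(\mathcal B_0,\mathcal C_0)>0$. Put

$$a=256W_0/\dim\mathcal B_0,\qquad a'=256W_0/\dim\mathcal C_0,$$

so that $\phi_D(\tau)\le a^\tau a'^{\,1-\tau}$.

The operator $\Pi_{\mathcal B_0}\Phi_D(\Pi_{\mathcal C_0})\Pi_{\mathcal B_0}$ has trace $W_0$. Its eigenvectors with eigenvalue above $a$ span a space $\mathcal B'$ of dimension at most $\dim\mathcal B_0/256$. By maximality, $W(\mathcal B',\mathcal C_0)\le256^{-\tau}W_0\le W_0/4$. Define $\mathcal C'$ in the same way using $a'$. Since $1-\tau\ge1/4$, we also have $W(\mathcal B_0,\mathcal C')\le W_0/4$.

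Let $\mathcal B=\mathcal B_0\ominus\mathcal B'$ and $\mathcal C=\mathcal C_0\ominus\mathcal C'$, and let $R_j:\mathcal B\to\mathcal C$ be the compression of $L_j$. Then

$$\sum_jR_j^TR_j\preceq aI,\qquad\sum_jR_jR_j^T\preceq a'I,\qquad\sum_j\|R_j\|_2^2\ge W_0/2.\tag{6}$$

Consider the trilinear form $T(g,g',Z)=\sum_{j,l}Z_{jl}\langle R_jg,R_lg'\rangle$. Since $R_jg$ is an orthogonal projection of $b_jg$, we have $[\langle R_jg,R_lg\rangle]\preceq\tilde E[g^2bb^T]$. So for unit $g$, the matrix with columns $R_jg$ has Schatten 4-norm at most $\sqrt{f_D}$. Hölder's inequality gives $\|T\|\le f_D$. Also, by (6),

$$\|T(g,\cdot,\cdot)\|_2^2=\sum_{j,l}|R_l^TR_jg|^2\le aa'|g|^2.$$

For a unit $v\in\mathcal B^{\otimes t}$, let $R[v]$ be the matrix with columns $(R_{j_1}\otimes\dots\otimes R_{j_t})v$. Then $\|R[v]\|_2^2\le a^t$ by (6). For fixed $t$, Lemma 3 gives

$$\|R[v]\|_4^2\le\|T^{\otimes t}\|\lesssim(\sqrt{aa'}f_D)^{t/2}.$$

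Interpolating between these two norms,

$$\|R[v]\|_{2/(1-\theta)}^2\lesssim\big(a^{1-2\theta}(\sqrt{aa'}f_D)^\theta\big)^t.\tag{7}$$

*Step 2: the upper bound.* Put $R(b)=\sum_jb_jR_j$ and $M=R(b)^TR(b)$. Fix a unit $g\in\mathcal H_D$. For a vector $x$ of polynomials in the entries of $H$, define

$$\|x\|_{(t)}=\big|\tilde E[g^2x^{\otimes t}]\big|^{1/t},\qquad\hat x_t:v\mapsto g\,\langle v,x^{\otimes t}\rangle\in\mathcal H_{D'}.$$

Here $D'$ is large enough for the finitely many degrees that will occur. The entries of $\hat x_t^T\hat x_t$ are those of $\tilde E[g^2x^{\otimes2t}]$, so $\|\hat x_t\|_4=\|x\|_{(2t)}^t$. Moreover $\hat b_t\hat b_t^T=\Phi_{D'}^t(gg^T)$, where $gg^T$ is the projection onto $g$. So (5) gives

$$\|\hat b_t\|_{2/\tau'}^2\lesssim\phi_{D'}(\tau')^t\qquad(0<\tau'<1).$$

Let $x$ take values in $\mathcal C$. For a suitable unit $v$, Hölder's inequality gives

$$\|R(b)^Tx\|_{(t)}^t=\operatorname{tr}\big(\hat x_tR[v]\hat b_t^T\big)\le\|\hat x_t\|_4\,\|R[v]\|_{2/(1-\theta)}\,\|\hat b_t\|_{4/(1+2\theta)}.$$

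With (7), this becomes

$$\|R(b)^Tx\|_{(t)}^2\lesssim a^{1-2\theta}(\sqrt{aa'}f_D)^\theta\phi_{D'}(\tfrac12+\theta)\,\|x\|_{(2t)}^2.$$

For $x$ with values in $\mathcal B$, apply the same argument to the $R_j^T$ with exponents $4,2,4$. By (6),

$$\|R(b)x\|_{(t)}^2\lesssim a'\phi_{D'}(\tfrac12)\,\|x\|_{(2t)}^2.$$

Together these give $\|Mx\|_{(t)}\lesssim\Theta\|x\|_{(4t)}$, where

$$\Theta^2=a'a^{1-2\theta}(\sqrt{aa'}f_D)^\theta\,\phi_{D'}(\tfrac12)\,\phi_{D'}(\tfrac12+\theta).$$

A constant unit vector $x$ has $\|x\|_{(t)}=1$ for all $t$. Iterating, we get $\|M^hx\|_{(1)}\lesssim\Theta^h$ for fixed $h$. Summing over a basis of $\mathcal B$ gives, uniformly in $g$,

$$\tilde E[g^2\operatorname{tr}M^h]\lesssim(\dim\mathcal H_D)\,\Theta^h.\tag{8}$$

*Step 3: the lower bound.* Use orthonormal bases $(g_l)$ of $\mathcal B$ and $(g_l')$ of $\mathcal C$ as coordinates. Form the polynomial vectors $x=(g_l)_l/\sqrt{\dim\mathcal B}$ and $x'=(g'_l)_l/\sqrt{\dim\mathcal C}$. Then $\tilde E|x|^2=\tilde E|x'|^2=1$, and by (6),

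$$\tilde E[x'^TR(b)x]=\frac{\sum_j\|R_j\|_2^2}{\sqrt{\dim\mathcal B\dim\mathcal C}}\ge\frac{\sqrt{aa'}}{512}.$$

Let $h\ge2$ be a power of two. Repeated Cauchy–Schwarz, Lagrange's identity and (8) give

$$(aa')^h\lesssim\tilde E[x^TM^hx]\le\tilde E[|x|^2\operatorname{tr}M^h]\lesssim(\dim\mathcal H_D)\,\Theta^h.$$

Fix $h$ so large that $(n^2+1)^{2D/h}\le n^\eta$. Then $(aa')^2\lesssim n^\eta\Theta^2$, which rearranges to

$$a^{1+3\theta/2}a'^{\,1-\theta/2}\lesssim n^\eta f_D^{\,\theta}\,\phi_{D'}(\tfrac12)\,\phi_{D'}(\tfrac12+\theta).$$

The left side equals $(a^\tau a'^{\,1-\tau})^{2+\theta}$, which is at least $\phi_D(\tau)^{2+\theta}$. ∎

**Proof of Theorem 2.** Fix an integer $s\ge1/\epsilon$. We claim that there are $k\ge s$ and $n_0$ such that

$$\tilde E|H^su|^2\le n^{s/2+1}\tag{9}$$

whenever (3) holds, $n\ge n_0$, $|u|=1$ and $\tilde E$ has order $k$.

Otherwise there is a sequence of counterexamples of the kind considered above. Taking limits along a free ultrafilter, define

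$$\bar\mu(x)=\sup_D\lim\log_n\mu_D(x),\quad\bar f=\sup_D\lim\log_nf_D,\quad\psi(\tau)=\sup_D\lim\log_n\phi_D(\tau).$$

We show that $\bar\mu(b)\le\bar\mu(y)+\frac12$ for each $y=H^iu$ and $b=Hy$. Since $\bar\mu(u)=0$, this gives $\bar\mu(H^su)\le s/2$, a contradiction.

Lemma 5 with $\beta=I/\sqrt n$ shows that $6n-\|H\|_2^2$ is SOS. Hence $\mu_D(b)\le6n\mu_D(y)$, and by induction $\bar\mu(y)$ and $\bar\mu(b)$ are below $+\infty$. We also have $f_D\le\mu_D(b)\le\sqrt nf_D$. It therefore suffices to prove $\bar f\le\bar\mu(y)$, and we may assume that $\bar f$ is finite. Lemma 6 gives

$$2\bar f\le\bar\mu(y)+\psi(\tfrac12).\tag{10}$$

The function $\psi$ is convex, because each $\log\phi_D$ is a maximum of affine functions. It is symmetric about $\frac12$, because $W$ is symmetric. It is at most $\bar\mu(b)$, because $W(\mathcal B,\mathcal C)\le\mu_D(b)\min(\dim\mathcal B,\dim\mathcal C)$. Together with (10), these facts show that $\psi$ is finite on $(0,1)$. So it has a finite right derivative $\psi'$ at $\frac12$.

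By Lemma 7,

$$(2+\theta)\,\psi\big(\tfrac12+\tfrac\theta{2+\theta}\big)\le\theta\bar f+\psi(\tfrac12)+\psi(\tfrac12+\theta).$$

As $\theta\downarrow0$, the left side is $(2+\theta)\psi(\frac12)+\theta\psi'+o(\theta)$. The right side is $\theta\bar f+2\psi(\frac12)+\theta\psi'+o(\theta)$. Hence $\psi(\frac12)\le\bar f$, and (10) yields $\bar f\le\bar\mu(y)$. This proves (9).

Put $\gamma=n^{1/4+1/s}$. Summing (9) over a basis and using duality shows that $\gamma^{2s}-\|H^s\|_2^2$ is SOS of degree $2k$. By Lagrange's identity, $I-(H/\gamma)^{2s}$ is a matrix SOS of degree $2k$. The polynomial $p(z)=z^{2s}+2sz+2s-1$ is nonnegative on $\mathbb R$, so it is a sum of squares. Thus

$$2s\,(I+H/\gamma)=\big(I-(H/\gamma)^{2s}\big)+p(H/\gamma)$$

gives the required certificate. ∎

## 4 Tightness of the bounds

Both lower bounds start from a random system of constraints. Take $K$ groups of $N_0$ variables over $\mathbb F_2$ and a linear code $\mathcal C\subset\mathbb F_2^K$. Each of $M$ constraints, indexed by $j$, picks one variable from each group and a shift $b_j\in\mathbb F_2^K$, all uniformly and independently. It requires the chosen variables $x|_j$ to lie in $b_j+\mathcal C$.

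The next lemma is the argument of Grigoriev [17] and Schoenebeck [18], in the form for codes used by Tulsiani [19].

**Lemma 8.** *Let $q>0$, $0<\eta\le1$, $D\ge K$ and $s_0=4D/\eta$. Suppose that all nonzero words of $\mathcal C^\perp$ have weight at least $2(1+q)+\eta$, and that*

$$4e\,2^K(M/N_0)(s_0/N_0)^q\le1.$$

*Then with probability at least $2/3$, some pseudo-expectation of order $D$ gives value 1 to the indicator of every constraint.*

*Proof.* Reveal the variables of $s\le s_0$ constraints one at a time. Each repeats an earlier one with probability at most $s/N_0$. So the probability that some $s$ constraints have at least $(1+q)s$ repeats is at most

$$(eM/s)^s2^{Ks}(s/N_0)^{(1+q)s}\le4^{-s}.$$

With probability at least $2/3$ this happens for no $s\le s_0$. Then in any $s\le s_0$ constraints, fewer than $2(1+q)s$ positions hold a shared variable. Place words $w_j\in\mathcal C^\perp$ on the variables of their constraints. If exactly $s\le s_0$ of them are nonzero, $\sum_jw_j$ has weight at least $\eta s$.

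Call a vector $w$ of weight at most $2D$ *derivable* if it is such a sum with at most $s_0/2$ nonzero terms. The weight bound makes this representation unique. Set $\tilde E(-1)^{w\cdot x}=\prod_j(-1)^{w_j\cdot b_j}$ for derivable $w$, and $0$ otherwise.

If $w,w'$ are derivable and $w+w'$ has weight at most $2D$, the weight bound shows that $w+w'$ is derivable, and the signs multiply. So derivability of $w+w'$ is an equivalence relation on vectors of weight at most $D$. The moment matrix is block diagonal over its classes, and each block has the form $\xi\xi^T$. It is therefore positive semidefinite.

Finally, the indicator of constraint $j$ is the average of $(-1)^{w\cdot(x|_j+b_j)}$ over $w\in\mathcal C^\perp$, and each term has value 1. ∎

### 4.1 Dependence on the matrix size

**Theorem 9.** *For all $k\ge1$ and $n\ge2$, $\;\gamma_k(n,2n)\ge c\,(n/k)^{1/4}/\log^2n$.*

*Proof.* Put $d=\lfloor c_0\sqrt{n/(k\log n)}\rfloor$ for a small constant $c_0$. We may assume that $n$ is large and $d\ge\log n$, since otherwise the claim is trivial.

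Lemma 8 applies to the even-weight code with $K=3$, $N_0=n$, $M=dn$, $D=k+2$, $\eta=1/\log n$ and $q=(1-\eta)/2$. In sign notation, the constraints read $\delta_ix_ly_h=\pm1$. Let $A(\delta)$ be the sum over all constraints of the corresponding matrices $\pm\delta_ie_le_h^T$.

Let $x,y\in\{0,\pm1\}^n$ have supports of sizes $s\le s'$, in either order. Let $Z$ count the constraints whose indices $l,h$ lie in these supports. With probability $1-o(1)$, the following bounds hold for all such $x,y$ and all vertices $\delta$:

$$x^TA(\delta)y\le C(\sqrt{dss'}+n),\qquad Z\le C(dss'/n+s'\log n),\qquad Z\le Cds.$$

The first is Bernstein's inequality with a union bound over $18^n$ triples. The second is Chernoff's bound with a union bound over supports. The third holds because every variable occurs in at most $Cd$ constraints.

If $dss'\ge n^2$, use the first bound. Otherwise use

$$x^TA(\delta)y\le Z\le C\sqrt{dss'}+C\min(s'\log n,ds).$$

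In both cases $x^TA(\delta)y\le C\sqrt{dss'\log n}$. By (2) with $\tau=\frac12$,

$$\nu:=\max_{\delta\in\Delta}\|A(\delta)\|\le C\sqrt d\log^{3/2}n.$$

Fix a system for which both this bound and Lemma 8 hold. The pencil

$$G(\delta)=\begin{bmatrix}\nu I&-A(\delta)\\-A(\delta)^T&\nu I\end{bmatrix}$$

is positive semidefinite on $\Delta$. Suppose $G(\delta/\gamma)$ has a certificate of degree $2k$. Then its quadratic form at $(x,y)\in\{\pm1\}^{2n}$ is SOS of degree $2k+2$. Applying $\tilde E$ gives $2n\nu-2dn/\gamma\ge0$. Hence $\gamma\ge d/\nu$, which proves the claim. ∎

### 4.2 Dependence on the number of parameters

**Theorem 10.** *Let $\rho=m/k\ge3$ and $\omega=\sqrt{\log\rho\,\log\log\rho}$. Then*

$$\sqrt\rho\;e^{-C\omega}\le\sup_n\gamma_k(m,n)\le\sqrt{2\rho}.$$

*The lower bound holds already for some $n$ with $\log n\le ke^{C\omega}$.*

**Proof of the upper bound.** Let $z$ be uniform on $\{\pm1\}^m$. Put

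$$p_j=\binom mj^{-1/2}\sum_{|S|=j}z^S,\qquad p=(p_{k-1}+p_k)/\sqrt2.$$

Then $\mathbb Ep^2=1$, and $\mathbb E[p^2z_i]=\sqrt{k(m-k+1)}/m=:1/\gamma$ for each $i$. At every vertex $\delta$,

$$G(\delta/\gamma)=\mathbb E\big[p(z_1\delta_1,\dots,z_m\delta_m)^2G(z)\big].$$

This is a certificate of degree $2k$, and $\gamma\le\sqrt{2\rho}$. ∎

For the lower bound we attach a parameter to each local solution of a constraint system, as in the reductions to clique in [19, 20]. Compatible local solutions receive commuting matrices. Low-degree certificates then behave as though a large share of the matrices commuted, while an uncertainty principle keeps the true norm small. Feige's gap for the theta function [21] suggested this approach.

**Proof of the lower bound.** We may assume that $\rho$ is large.

*Step 1: the constraints.* Put $K=\lceil\log_2\rho\rceil$ and $q=\lceil\sqrt{\log\rho/\log\log\rho}\,\rceil$. Greedily choose $K$ binary columns, any $2q+2$ of them independent. Their row space is a code $\mathcal C$ with dual distance at least $2q+3$, and the greedy choice allows $|\mathcal C|\le K^{2q+2}=e^{O(\omega)}$. Set

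$$M=\lfloor m/|\mathcal C|\rfloor,\qquad N_0=4kK\lceil(4e2^K\rho)^{1/q}\rceil,\qquad N=KN_0.$$

Then $M\ge me^{-O(\omega)}$ and $k\le N\le ke^{O(\omega)}$. Lemma 8 applies with $\eta=1$ and $D=kK$.

A fixed assignment satisfies a binomial number of constraints, with mean at most $m/\rho=k\le N$. It satisfies $6N$ or more with probability at most $2^{-6N}$. So we can fix a system that has the pseudo-expectation $\tilde E$ of Lemma 8, and in which no assignment satisfies more than $6N$ constraints.

Index by $i$ the $M|\mathcal C|\le m$ pairs consisting of a constraint and a satisfying assignment $a_i$ of its variable set $V_i$. Any unused parameters get coefficient zero and are set to 1 in a certificate. Let $\chi_i(x)$ indicate that $x$ extends $a_i$. Then

$$\sum_i\chi_i(x)\le6N\ \text{ for all }x,\qquad\sum_i\tilde E\chi_i=M.\tag{11}$$

*Step 2: an uncertainty principle.* Let $d$ be the least power of two with $d\ge(K\rho)^2$. Work in $(\mathbb R^d)^{\otimes N}$, with one factor for each variable. Thus $n=d^N$ and $\log n\le ke^{O(\omega)}$.

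Call the standard basis of $\mathbb R^d$ basis 0, and the normalized Hadamard basis basis 1. For $z\in[d]^{V_i}$, let $\Pi_{i,z}$ project each factor $v\in V_i$ onto vector $z_v$ of basis $a_i(v)$, and act as the identity elsewhere. Then $\sum_z\Pi_{i,z}=I$. Projections belonging to compatible assignments commute.

We claim that every unit vector $y$ satisfies

$$\sum_{i,z}(y^T\Pi_{i,z}y)^2\le18N.\tag{12}$$

In factor $v$, call a basis vector *heavy* if the projection onto it has expectation at least $1/\rho$ in $y$. Let $Q_v^a$ project onto the span of the heavy vectors of basis $a$. Its rank is at most $\rho$, so $\|Q_v^0Q_v^1\|\le\rho/\sqrt d\le1/K$. Hence $Q_v^0+Q_v^1\preceq(1+1/K)I$.

Put $F_v^0=Q_v^0/(1+1/K)$ and $F_v^1=I-F_v^0$. Then $Q_v^a\preceq(1+1/K)F_v^a$ for both $a$, and $\pi(x)=y^T\big(\bigotimes_vF_v^{x_v}\big)y$ is a probability distribution on assignments.

If $y^T\Pi_{i,z}y\ge1/\rho$, all $K$ basis vectors involved are heavy, so $y^T\Pi_{i,z}y\le e\,\mathbb E_\pi\chi_i$. Therefore

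$$\sum_z(y^T\Pi_{i,z}y)^2\le\max_zy^T\Pi_{i,z}y\le1/\rho+e\,\mathbb E_\pi\chi_i.$$

Summing over $i$ and using (11) gives at most $k+6eN\le18N$, which proves (12).

*Step 3: the pencil.* Let $A_i=\sum_zg_{i,z}\Pi_{i,z}$, with independent standard Gaussians $g_{i,z}$. Put

$$\nu=\max_{\delta\in\Delta}\lambda_{\max}\Big(\sum_i\delta_iA_i\Big),\qquad Y=\frac1n\sum_i(\tilde E\chi_i)\operatorname{tr}|A_i|.$$

A Gaussian series $\sum_jg_jB_j$ of symmetric $n\times n$ matrices has expected top eigenvalue at most $(2\|\sum_jB_j^2\|\log n)^{1/2}$ [22]. For a fixed vertex $\delta$, this bound is at most $\sqrt{2m\log n}$. By (12), the top eigenvalue is a $\sqrt{18N}$-Lipschitz function of $g$. Gaussian concentration over the at most $2^m$ vertices gives

$$\mathbb E\nu\le\sqrt{2m\log n}+\sqrt{36Nm\log2}\le\sqrt{mk}\,e^{O(\omega)}.$$

On the other hand, $\mathbb EY=M\sqrt{2/\pi}$. Fix an outcome with

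$$Y/\nu\ge\mathbb EY/\mathbb E\nu\ge\sqrt\rho\,e^{-O(\omega)}.$$

The pencil $G=\nu I-\sum_i\delta_iA_i$ is positive semidefinite on $\Delta$.

*Step 4: a separating functional.* Let $U_i=\operatorname{sign}A_i$, and put $\Psi_S(x)=\prod_{i\in S}\chi_i(x)U_i$. For each $x$, the $U_i$ with $\chi_i(x)=1$ are commuting involutions. So $\Psi_S$ is well defined and symmetric. For $F=\sum_{|S|\le2k}F_S\delta^S$, define

$$\mathcal L(F)=\frac1n\sum_S\operatorname{tr}(F_S\,\tilde E\Psi_S).$$

Write $\bar\chi_R=\prod_{i\in R}(1-\chi_i)$. Then

$$\Psi_{S\triangle S'}=\sum_{R\subset S\cap S'}\bar\chi_R\,\Psi_{S'\setminus R}\Psi_{S\setminus R},$$

because at a given $x$ only $R=\{i\in S\cap S':\chi_i(x)=0\}$ can contribute. For $P=\sum_{|S|\le k}P_S\delta^S$, it follows that

$$\mathcal L(P^TP)=\frac1n\sum_R\tilde E\,\Big\|\bar\chi_R\sum_{S\supset R}P_S\Psi_{S\setminus R}\Big\|_2^2\ge0,$$

since the matrices inside the norm have degree at most $kK$ in $x$.

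If $G(\delta/\gamma)$ has a certificate of degree $2k$, then $0\le\mathcal L(G(\delta/\gamma))=\nu-Y/\gamma$. Hence $\gamma\ge Y/\nu$. ∎

## 5 Example: quadratic stability

Let $R$ be the supremum of the radii of cubes on which $\dot x=A(\delta)x$ is quadratically stable. Let $R_k$ be the corresponding supremum when $-I-A^TP-PA$ must have a certificate of degree $2k$, after rescaling the cube to $\Delta$.

Condition (1) is linear in $G$, so the Lyapunov matrix $P$ and the certificate are found by one semidefinite program. For $n$ states, Theorem 2 gives

$$R\,n^{-1/4-\epsilon}\le R_k\le R$$

for a fixed $k$, all large $n$ and any number of parameters. The same guarantee holds for any robust semidefinite program with interval uncertainty.

The freedom to choose $P$ does not avoid the lower bounds. Take $A=-G$, with $G$ from Theorem 9 or 10, so that $R=1$. Any certificate for $PG+GP$ gives one of the same degree for

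$$G=\int_0^\infty e^{-tP}(PG+GP)e^{-tP}\,dt.$$

Hence both lower bounds hold for $R/R_k$.

## 6 Conclusions

Measured by matrix size, certificates of fixed degree reduce the exponent of conservatism from $1/2$ to within any $\epsilon$ of $1/4$, and never below $1/4$. Measured by the number of parameters alone, quadratic certificates can lose $m^{1/2-o(1)}$. Guaranteeing a large fixed factor $\gamma$ then requires, and is achieved at, degree $m/\gamma^{2+o(1)}$ for large $m$.

Two questions remain. The proof of Theorem 2 uses a limiting argument and gives no explicit value of $k$. We also do not know whether the bound $(n/k)^{1/4}$ in Theorem 9 is essentially sharp when $k$ grows like a power of $n$.
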